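\documentclass[11pt]{amsart}
\usepackage{times,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\reals{{\mathbb R}}
\newcommand\complexes{{\mathbb C}}
\newcommand\integers{{\mathbb Z}}
\newcommand\EE{{\mathbb E}}
\newcommand\LP{\operatorname{LP}}
\newcommand\re{\operatorname{Re}}
\newcommand\half{\tfrac12}

\begin{document}
\title[Codes fall short of the LP bound]{The linear programming bound on
codes is not asymptotically tight over any alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that for every fixed alphabet size $q\ge2$ and every fixed relative
distance $\delta\in(0,1-1/q)$, long $q$-ary codes in the Hamming metric,
linear or not, are exponentially smaller than the optimum of Delsarte's linear
program. A code whose rate reaches this optimum must have a distance
distribution that oscillates at a continuum of frequencies. We show that the
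distances of an actual code cannot oscillate at all of them. The gain in the
exponent depends on $q$ and $\delta$ and is not computed.
\end{abstract}
\maketitle

\subsection*{1. Introduction.}
Let $A_q(n,d)$ be the largest size of a code of length $n$ and minimum Hamming
distance at least $d$ over an alphabet of $q$ letters. Put $\theta=1-1/q$. The
asymptotic problem of coding theory is to find
$$
 R_q(\delta)=\limsup_{n\to\infty}\frac1n\log A_q(n,\lceil\delta n\rceil),
 \qquad 0<\delta<\theta .
$$
(Logarithms are natural.) Its value is unknown for every $q$ and $\delta$. For
square prime powers $q\ge49$ it exceeds the Gilbert--Varshamov bound on an
interval \cite{tvz}.

Upper bounds come from Delsarte's linear program \cite{del73}, whose optimum we
denote by $\LP_q(n,d)$. Passing to a subset of the space and using a positive
definite kernel there cannot beat this optimum, since the kernel can be
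averaged over the isometry group. This applies to the Elias bound, to the two
bounds of McEliece, Rodemich, Rumsey and Welch \cite{mrrw}, and to Aaltonen's
bound for nonbinary codes \cite{aal90}. Barg and Nogin \cite{bn} derived the
bounds of \cite{mrrw} from the Perron eigenvector of a tridiagonal matrix. In
2026 these bounds were improved in \cite{oai,ag}, by what may be viewed as an
extension of this spectral method \cite{barg26}. Salmon \cite{sal1,sal2} then
found the exact exponent of $\LP_2$, which is the limit of these improvements.

In this paper we show that, over every alphabet and at every relative distance
in $(0,\theta)$, the rate of codes is strictly below the exponent of $\LP_q$.
The starting point is a feature of the construction in \cite{bn}. The bound
there is governed by the largest eigenvalue of the matrix. The other
eigenvalues are the double zeros of the Delsarte polynomial, and a code that
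attains the value of this polynomial has all its distances among the zeros.
Locally these zeros look like an arithmetic progression, but its step varies
continuously with the distance. We prove that a weak form of this periodicity
is forced on codes that reach the optimum only on the exponential scale. We
then rule it out by a bound on bilinear exponential sums.

The closest earlier result is due to Zubrilina \cite{zub}, who improved the
Cohn--Elkies bound on sphere packings by an exponential factor. She too
replaces the sign condition on the auxiliary function by a cancellation
estimate. The use of an obstacle problem to bound the linear program from
below, and the proof of Theorem \ref{thm:lower}, are taken from Salmon's
treatment of $q=2$ \cite{sal2}, which develops \cite[Ch.~1]{oai}. We do not
solve the obstacle problem explicitly. Its properties are obtained by
reflection arguments that work for all $q$.

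\subsection*{2. A bound on the code size}
Let $N_j=\binom nj(q-1)^j$ and define the Krawtchouk polynomials by
$\sum_kK_k(j)v^k=(1+(q-1)v)^{n-j}(1-v)^j$. The number $\LP_q(n,d)$ is the
minimum of $F(0)$ over all $F=\sum_kF_kK_k$ such that $F_0=1$, $F_k\ge0$, and
$F(j)\le0$ for $j=d,\dots,n$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every integer $q\ge2$ and every $\delta\in(0,\theta)$,
$$
 R_q(\delta)<\liminf_{n\to\infty}\frac1n\log\LP_q(n,\lceil\delta n\rceil).
$$
\end{theorem}

We use two complex variables $u,v$ related by the involution
$$
 v=\iota u=\frac{1-u}{1+(q-1)u},\qquad (1+(q-1)u)(1+(q-1)v)=q .
$$
Let $\Gamma$ be the unit circle and $\Omega=\{|u|<1,\ |v|<1\}$. The domain
$\Omega$ contains the interval $(0,1)$. It is simply connected for $q\le4$ and
doubly connected for $q>4$. Note that
\begin{equation}\label{eq:left}
 |\iota z|\ge1\iff 2\re z+(q-2)|z|^2\le0 .
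\end{equation}
The MacWilliams transform of $h(u)=\sum_{j=0}^nh_ju^j$ is
$$
 \hat h(v)=(1+(q-1)v)^nh(\iota v),\qquad \hat h_k=\sum_jh_jK_k(j).
$$

Fix $R\in(0,\log q)$ and put $R^\perp=\log q-R$. Let $W$ be subharmonic in
$\complexes$ with $W\le\log^+|u|+O(1)$. Then
$$
 W^\perp(v)=W(\iota v)+\log|1+(q-1)v|-R
$$
is a function of the same kind, and $W$ is recovered from $W^\perp$ by the same
formula with $R^\perp$ in place of $R$. Call $W$ \emph{admissible} if $W\le0$
and $W^\perp\le0$ on $\Gamma$. Call it \emph{symmetric} if $W(\bar u)=W(u)$.
Its Riesz measure is $\Delta W/2\pi$. We use basic potential theory as
presented in \cite{ran}. The letters $c,C$ denote positive constants that do
not depend on $n$.

\begin{lemma}\label{lem:left}
Let $U$ be symmetric and continuous in the closed unit disc, and subharmonic
inside it. Suppose that $U(e^{it})$ is nonincreasing on $[0,\pi]$ and that the
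Riesz measure is carried by $\{\re z\le0\}$. Then, for $0<r<1$, the function
$U(re^{it})$ is nonincreasing on $[0,\pi/2]$ and is everywhere at most $U(r)$.

If the measure charges $\{\re z<0\}$, then $U(re^{it})\le U(r)-ct^2$ for
$|t|\le\pi$, uniformly for $r$ in compact subsets of $(0,1)$.
\end{lemma}

\begin{proof}
The function $U$ is the sum of its Poisson integral and the integral of
$\log|(z-a)/(1-\bar az)|$ against the Riesz measure. On each circle the first
term is a convolution of two even functions nonincreasing on $[0,\pi]$, so it
has the same property. In the second term, a pair $a=\rho e^{\pm i\psi}$
contributes
$$
 \Phi(\cos t\cos\psi+\sin t\sin\psi)+\Phi(\cos t\cos\psi-\sin t\sin\psi),
$$
where
$$
 \Phi(x)=\half\log\Big(1-\frac{(1-r^2)(1-\rho^2)}{1+r^2\rho^2-2r\rho x}\Big)
$$
is decreasing and concave. Since $\cos\psi\le0$, the mean of the two arguments
is nondecreasing in $t$ on $[0,\pi]$. Their spread is nondecreasing on
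$[0,\pi/2]$. This gives the monotonicity. Moreover, the contribution is at most
$$
 2\Phi(\cos t\cos\psi)\le2\Phi(\cos\psi)-2|\Phi'(\cos\psi)\cos\psi|(1-\cos t),
$$
which gives the other claims.
\end{proof}

Put $f(u)=\half\log(1+(q-1)|u|^2)$. This function is subharmonic, and direct
computation gives
\begin{equation}\label{eq:f}
 (f-R^\perp)^\perp=f-\half\log q .
\end{equation}

\begin{lemma}\label{lem:V}
There is a symmetric admissible function $V=V_R$ such that $V$ and $V^\perp$
are Lipschitz and the following holds.

(a) $V$ is harmonic in $\Omega$ and vanishes on an arc of $\Gamma$ around $1$.
The function $V(e^{it})$ is nonincreasing on $[0,\pi]$. The same is true of
$V^\perp$.

(b) For every $r>0$, $V(re^{it})$ is nonincreasing on $[0,\pi/2]$ and is
everywhere at most $V(r)$. The function $V(r)$ is convex in $\log r$, strictly
so for $r<1$, and $V(r)\ge\theta\log r$ for $r\ge1$. The same is true of
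$V^\perp$.

(c) If $R<\half\log q$, then $V(re^{it})$ is nonincreasing on $[0,\pi]$ for
every $r$, $V$ is harmonic in $\{|u|>1,|v|<1\}$, and $V^\perp=f-\half\log q$
for $|v|\ge1$. If $R\ge\half\log q$, this holds with $(V,u)$ and $(V^\perp,v)$
interchanged.

(d) Every admissible $W$ satisfies $W(u)\le V(|u|)$ for $|u|\le1$.
\end{lemma}

\begin{proof}
First let $R\le\half\log q$, and let $V$ be the supremum of the subharmonic
minorants of
$$
 \Psi(u)=\min\big\{\log^+|u|,\ \max(\log|1+(q-1)u|,f(u))-R^\perp\big\}.
$$
Then $V^\perp$ is the supremum of the subharmonic minorants of
$$
 \Psi^\perp(v)=\min\big\{\log\max(|1+(q-1)v|,|1-v|)-R,\
 \max(0,f(v)-\half\log q)\big\}.
$$
Both obstacles are Lipschitz. Translating the minorants shows that $V$ and
$V^\perp$ are Lipschitz, and hence subharmonic. By Poisson modification, $V$ is
harmonic wherever $V<\Psi$.

Since $f-R^\perp\le\Psi$, equation \eqref{eq:f} gives
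$V^\perp=f-\half\log q$ for $|v|\ge1$. We have $V(0)<0$ and $V^\perp(0)<0$, so
both functions are negative in the open unit disc. For $|u|>1$, either
$V\equiv\log|u|$ or $V<\log|u|$. Thus, in $\{|v|<1\}$, the function $V$ is
harmonic outside the set $\{u\in\Gamma:V(u)=0\}$. This set is infinite, since
otherwise $V^\perp$ would vanish in the disc.

Let $u\mapsto u^*$ be the reflection in a nonreal line through $0$, and let $u$
range over the half-plane containing $1$. Then $\Psi(u^*)\le\Psi(u)$. Wherever
$V(u^*)>V(u)$ we therefore have $V(u)<\Psi(u)$, so the bounded function
$V(u^*)-V(u)$ is subharmonic there. It vanishes on the line, so by the maximum
principle it is nowhere positive. Hence $V(re^{it})$ is nonincreasing on
$[0,\pi]$. This proves (a) and the first part of (c).

The angular statements in (b) now follow for $V$. For $V^\perp$ they follow
from Lemma \ref{lem:left} and \eqref{eq:left}. The maximum of a subharmonic
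function on $|u|=r$ is convex in $\log r$. For $r<1$ our maxima are analytic,
bounded and nonconstant, hence strictly convex. The last inequality in (b)
follows from $V\ge\log|1+(q-1)u|-\log q$ and $V^\perp\ge f-\half\log q$.

Let $W$ be admissible. Then $W\le\log^+|u|$ and $W^\perp\le\log^+|v|$. So
$W\le\Psi$ for $|v|\le1$, and $W\le V$ for $|v|=1$. Replacing $V$ by
$\max(V,W)$ in $\{|v|<1\}$ gives a subharmonic minorant of $\Psi$. Therefore
\begin{equation}\label{eq:WV}
 W\le V\quad\text{for }|v|\le1 .
\end{equation}
This region contains the half-plane $\re u\ge0$. In this half-plane both
$|1-(q-1)u|$ and $|1+u|$ are at most $|1+(q-1)u|$, so $W(-\bar u)\le\Psi(u)$.
On its boundary $W(-\bar u)=W(u)\le V(u)$. The same gluing gives
$W(-\bar u)\le V(u)$ for $\re u\ge0$, and (d) follows.

For $R\ge\half\log q$ we take as $V^\perp$ the function just constructed for
the rate $R^\perp$. Then \eqref{eq:WV} says that $W\le V$ for $|u|\le1$, which
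together with (b) gives (d).
\end{proof}

Note that $V(0)=-R^\perp$, $V^\perp(0)=-R$, and that $V-f$ is continuous on the
Riemann sphere. Let $\delta^*(R)$ be the left derivative of $V(r)$ at $r=1$. By
convexity,
\begin{equation}\label{eq:dstar}
 \delta<\delta^*(R)\iff V_R(r)<\delta\log r\ \text{ for some }r\in(0,1).
\end{equation}

\begin{theorem}\label{thm:lower}
If $0<\delta<\delta^*(R)$, then $\LP_q(n,\lceil\delta n\rceil)>e^{nR}$ for all
large $n$.
\end{theorem}

\begin{proof}
Suppose that $F$ is feasible and $F(0)\le e^{nR}$. Put $h_j=q^{-n}N_jF(j)$.
Then $\hat h_k=F_kN_k\ge0$, $\sum_k\hat h_k=F(0)$, and $\sum_jh_j=1$. With
$S=\sum_j|h_j|\ge1$, the function $\frac1n\log|h/S|$ is admissible. Take $r$ as
in \eqref{eq:dstar}. Lemma \ref{lem:V}(d) and Cauchy's inequality give
$$
 |h_j|\le Se^{nV(r)}r^{-j}\le Se^{-cn}\qquad(j<\delta n).
$$
But $h_j\le0$ for $j\ge\delta n$, so $\sum_{j<\delta n}|h_j|\ge S/2$. This is
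impossible for large $n$.
\end{proof}

Codes, on the other hand, do not reach the point $(\delta^*(R),R)$.

\begin{theorem}\label{thm:strict}
Let $0<\delta<\theta$ and $0<R<\log q$. Suppose that, along an infinite
sequence of lengths $n$, there are $q$-ary codes of size $e^{nR+o(n)}$ and
distance at least $\delta n$. Then $\delta<\delta^*(R)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $R=R_q(\delta)$. The Gilbert--Varshamov and Singleton bounds give
$0<R<\log q$. By Theorem \ref{thm:strict}, $V_R(r)<\delta\log r$ for some
$r<1$. For $R'>R$, the function $V_{R'}-(R'-R)$ is admissible for $R$, so
$V_{R'}(r)\le V_R(r)+R'-R$. Hence $\delta<\delta^*(R')$ for some $R'>R$, and
Theorem \ref{thm:lower} applies.
\end{proof}

\subsection*{3. Codes at the linear programming rate}
This section proves Theorem \ref{thm:strict}. Suppose that it fails. Since
$\delta^*(R)>0$, we may decrease $\delta$ and assume that
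$\delta=\delta^*(R)<\theta$. Let $\mathcal C$ be the code of length $n$, let
$M=e^{nR+o(n)}$ be its size, and let $MA_j$ be the number of ordered pairs of
its words at distance $j$. For $0<\lambda\le1$ put
$$
 g_j=\frac{q^nA_j}{MN_j},\qquad
 s_k(\lambda)=\frac1{N_k}\sum_jA_j\lambda^jK_k(j),\qquad h^\perp=\hat h/M .
$$
Thus $g_j$ compares the distance distribution with the binomial one, and
$g_j=0$ for $0<j<\delta n$. By orthogonality of the Krawtchouk polynomials,
every $h$ of degree at most $n$ satisfies
\begin{equation}\label{eq:id}
 \sum_jg_j\lambda^jh_j=\sum_ks_k(\lambda)h^\perp_k .
\end{equation}
The Delsarte inequalities state that $s_k(1)\ge0$. Also $s_0(1)=M$.

Regard a polynomial of degree at most $n$ as the form $x^nh(y/x)$. The
MacWilliams transform is composition with
$\Lambda=\left(\begin{smallmatrix}1&q-1\\1&-1\end{smallmatrix}\right)$, where
$\Lambda^2=qI$. The substitution $u\mapsto\lambda u$ is composition with
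$D=\operatorname{diag}(1,\lambda)$. For $\lambda<1$ the matrix
$$
 D'=\Lambda^{-1}D\Lambda=\frac1q
 \begin{pmatrix}1+(q-1)\lambda&(q-1)(1-\lambda)\\1-\lambda&q-1+\lambda\end{pmatrix}
$$
has positive entries. So if $\hat h$ has nonnegative coefficients, then so does
the transform of $h(\lambda u)$, and the left side of \eqref{eq:id} is at least
$h(\lambda)$. Taking $h^\perp=v^k$ gives the first inequality in
\begin{equation}\label{eq:s}
 M(1+(q-1)\iota\lambda)^{-n}(\iota\lambda)^k\le s_k(\lambda)\le
 1+M\lambda^{\delta n}.
\end{equation}
The second follows from $|K_k(j)|\le N_k$.

\subsubsection*{\bf 3.1. \em The size of the distance distribution}
Define
$$
 e_j=\inf_{r>0}e^{nV(r)}r^{-j},\qquad e_k^\perp=\inf_{r>0}e^{nV^\perp(r)}r^{-k}.
$$
By Lemma \ref{lem:V}(b), $e_j=1$ for $\delta n\le j\le\theta n$. We construct
polynomials with positive coefficients of about these sizes. The next two
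lemmas follow familiar arguments on positivity of coefficients; compare
\cite{dea,be}.

\begin{lemma}\label{lem:laplace}
Let $J\subset[0,\infty)$ be a compact interval and $0<t_0\le\pi$, with
$t_0=\pi$ if $0\in J$. Let $P,Q$ be holomorphic near
$\{re^{it}:r\in J,|t|\le t_0\}$ and positive on $J$. Suppose that
$|P(re^{it})|\le P(r)e^{-crt^2}$ on this set. Then, for large $m$,
$$
 \frac1{2\pi}\int_{-t_0}^{t_0}Q(re^{it})P(re^{it})^me^{-ilt}\,dt\ge
 \frac{P(r)^m}m
$$
whenever $r\in J$ and $l=mrP'(r)/P(r)$ is an integer. This holds uniformly for
$Q$ in a compact family.
\end{lemma}

\begin{proof}
The integral is real by symmetry. For small $t$,
$$
 \log P(re^{it})=\log P(r)+ilt/m-a(r)t^2/2+O(r|t|^3),\qquad 2cr\le a(r)\le Cr.
$$
Substitute $t=x/\sqrt{mr}$. By dominated convergence, the left side is
asymptotic to $Q(r)P(r)^m/\sqrt{2\pi ma(r)}$ as $mr\to\infty$.

If $mr$ stays bounded, then so does $l$, and the left side is $r^l$ times the
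$l$th Taylor coefficient of $QP^m$. Since $P'(0)>0$, this coefficient is
asymptotic to $Q(0)P(0)^m(mP'(0)/P(0))^l/l!$. The left side is then asymptotic
to $Q(0)P(r)^me^{-l}l^l/l!$.
\end{proof}

\begin{lemma}\label{lem:P}
For every $\varepsilon>0$ there is a real polynomial $P$ of some degree $N$
such that, for all $r\ge0$ and $|t|\le\pi$,
\begin{equation}\label{eq:P}
 |P(re^{it})|\le P(r)e^{-ct^2r/(1+r^2)},\qquad
 \big|\tfrac1N\log P(r)-V(r)\big|\le\varepsilon .
\end{equation}
The same inequalities hold with $e^{-NR}\hat P$ and $V^\perp$ in place of $P$
and $V$, the transform being taken in degree $N$.
\end{lemma}

\begin{proof}
Fix $\lambda<1$ close to $1$. The matrices $T=DD'$ and
$\Lambda^{-1}T\Lambda=D'D$ have positive entries and are close to the identity.
They map the closed positive quadrant into a cone $\{y/x\in J\}$, where
$J\subset(0,\infty)$ is a compact interval containing $1$.

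It suffices to find $P_0$ such that $P_0$ and $e^{-NR}\hat P_0$ satisfy
\eqref{eq:P} for $r\in J$, with $c=0$ and with $\varepsilon/2$. Indeed, take
$P=P_0\circ T$. A linear polynomial with positive coefficients satisfies the
first inequality in \eqref{eq:P}. Hence so do $P$ and $\hat P$, by homogeneity
and the maximum principle in a bidisc. The second inequality follows from the
continuity of $V-f$ on the sphere.

Let $\nu$ be the Riesz measure of $V$; it has mass $1$. Choose a compact
interval $J'\subset(0,\infty)$ with $J$ in its interior. Let $\nu_1$ be the
restriction of $\nu$ to $\{|u|\in J',|\arg u|<\eta\}$, and $\nu_2$ its
restriction to $\{|v|\in J',|\arg v|<\eta\}$. Let $U_1,U_2$ be the potentials
$\int\log|u-z|\,d\nu_i(z)$.

Let $\eta$ be small. By Lemma \ref{lem:V}, $\nu_1$ consists of a measure on
$\Gamma$ and possibly a part of the radial measure $\Delta f/2\pi$ outside
$\Gamma$. The density on $\Gamma$ is proportional to the jump of the radial
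derivative of $V$. It is bounded, and by (a) and (b) it is nonincreasing in
$|\arg u|$. So $-U_1(re^{it})$ is an integral of convolutions of even
nonincreasing functions, and it is largest at $t=0$. The measure $\nu_2$ lies
in $\{\re u\le0\}$. As $\eta\to0$, its potential $U_2$ tends to $0$ locally
uniformly, and with all derivatives near $J$. The same statements hold in the
variable $v$ with $\nu_1$ and $\nu_2$ interchanged.

Now put
$$ V_1=(1-\varepsilon_1)(V-U_1-U_2)+a\log|2+u|,
$$
where $a\ge\varepsilon_1$ makes the total mass equal to $1$. The transform of
$2+u$ is $3+(2q-3)v$, which also has positive coefficients. Choose
$\varepsilon_1$ small, and then $\eta$ small. The functions $V_1,V_1^\perp$ are
harmonic near $J$ and close to $V,V^\perp$ on $J$. Each of them satisfies an
inequality of the form $V_1(re^{it})\le V_1(r)-ct^2$ for $r\in J$.

Approximate the Riesz measure of $V_1$ weakly by $N$ equal atoms, placed in
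conjugate pairs outside a fixed neighborhood of $J\cup\iota J$. Let $P_0$ have
these zeros. After scaling, $\frac1N\log|P_0|$ tends to $V_1$ with all
derivatives near $J\cup\iota J$. This gives the required inequalities for small
$|t|$. For the other $t$ they follow from Hartogs' lemma.
\end{proof}

\begin{lemma}\label{lem:apriori}
Uniformly in $j$, $k$ and $\lambda\in(0,1]$, we have $g_je_j\le e^{o(n)}$ and
$s_k(\lambda)e_k^\perp\le e^{o(n)}$. In particular, $g_j\le e^{o(n)}$ for
$1\le j\le\theta n$.
\end{lemma}

\begin{proof}
Take $P$ from Lemma \ref{lem:P} and write $n=mN+a$ with $1\le a\le N$. Apply
Lemma \ref{lem:laplace} to $P$, to $\hat P$ and to their reversals, and use
Cauchy's inequality for the upper estimates. We find that $\hat P^m$ has
positive coefficients. We also find that the polynomial $Y=(2+u)^aP^m$ has
coefficients $Y_j$ and $Y_k^\perp$ within a factor $e^{2\varepsilon n}$ of
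$e_j$ and $e_k^\perp$.

Fix $\lambda_0<\lambda_1<1$ and put
$$
 h(u)=(1-u)(2+u)^{a-1}P(\lambda_0u)^m .
$$
The transform of $1-u$ is $qv$, so $\hat h$ has nonnegative coefficients. By
\eqref{eq:id}, $\sum_jg_jh_j\ge0$.

By strict convexity, $\lambda_1V'(\lambda_1)<\delta$. Since $\log P(r)$ is also
convex in $\log r$, we have $\lambda_1P'(\lambda_1)/P(\lambda_1)<\delta N$ for
small $\varepsilon$. So the saddle points of $P(\lambda_0u)^m$ for the indices
$j\ge\delta n$ lie in $[\lambda_1/\lambda_0,\infty]$, where $u-1$ is positive.
Lemma \ref{lem:laplace}, applied to the reversal of $-h$, gives
$$
 -h_j\ge\lambda_0^ne^{-2\varepsilon n}e_j\qquad(j\ge\delta n).
$$
Also $g_0e_0=e^{o(n)}$, and so $g_0h_0\le e^{2\varepsilon n}$. Hence
$g_je_j\le\lambda_0^{-n}e^{4\varepsilon n}$. Letting $\varepsilon\to0$ and then
$\lambda_0\to1$ proves the first claim. The second follows from the first on
applying \eqref{eq:id} to $Y$.
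\end{proof}

\subsubsection*{\bf 3.2. \em The distances are not periodic}
For $0<p<\theta$, let $H(p)=-p\log\frac p{q-1}-(1-p)\log(1-p)$ be the entropy
of $q$-ary symmetric noise of level $p$. Two independent samples of this noise
differ with probability $d(p)=2p-p^2/\theta$. Call $\xi$ \emph{rich} if, for
some $p\in(0,\theta)$ and $\alpha\in[0,1)$,
\begin{equation}\label{eq:rich}
 \xi=\alpha\theta+(1-\alpha)d(p),\qquad
 \alpha\log q+(1-\alpha)H(p)>R^\perp .
\end{equation}
The rich numbers form a nonempty open interval with right endpoint $\theta$.
Informally, $\xi n$ is the typical distance in a region of the space that
contains exponentially many codewords. Regions with two noise levels were used
by Kaipa \cite{kai} to improve the nonbinary Elias bound. Write
$B_j(\xi)=\binom nj\xi^j(1-\xi)^{n-j}$.

\begin{lemma}\label{lem:aper}
Let $I$ be a compact interval of rich numbers. Every open real interval
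contains a closed interval $O$ of positive length such that, for some $c>0$ and
all large $n$,
$$
 \Big|\sum_{1\le j\le\theta n}g_jB_j(\xi)e^{i\omega j}\Big|\le e^{-cn}
 \qquad(\xi\in I,\ \omega\in O).
$$
\end{lemma}

\begin{proof}
\emph{Localization.} Identify the alphabet with $\integers/q\integers$. One
value of $p$ serves in \eqref{eq:rich} for all $\xi\in I$. Choose a uniformly
random word $z$. Independently for each coordinate, choose the noise level
$\theta$ with probability $\alpha$, and the level $p$ otherwise. Given these
choices, let $w$ be the distribution of $z$ plus noise.

Let $\Phi(w,x,y)$ be invariant under simultaneous isometries of its arguments.
The isometry group is transitive on the pairs at a given distance, so
\begin{equation}\label{eq:window}
 \Big(\frac{q^n}M\Big)^2\EE\sum_{x,y\in\mathcal C}w(x)w(y)\Phi(w,x,y)
 =\sum_jg_j\,\EE\big[\Phi(w,x,y);\ \operatorname{dist}(x,y)=j\big].
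\end{equation}
On the right, $x$ and $y$ are independent samples from $w$. Their distance has
the law $B_j(\xi)$. Since $\sum_jg_jB_j(\theta)=1$ and $B_j(\xi)/B_j(\theta)$
decreases in $j$, we have $\sum_{j>\theta n}g_jB_j(\xi)\le e^{-cn}$.

Put $\mu(x)=q^nw(x)/M$ if $x\in\mathcal C$ and this number is at most
$e^{-\kappa n}$, and put $\mu(x)=0$ otherwise. For small $\kappa>0$, by
\eqref{eq:rich} and Hoeffding's inequality, a sample from $w$ violates this
size condition with probability at most $e^{-cn}$. Also
$\EE\sum_x\mu(x)^2\le e^{-\kappa n}$. Let $|\mu|$ be the total mass of $\mu$.
Equation \eqref{eq:window} and Lemma \ref{lem:apriori} show that
$\EE|\mu|^2\le e^{o(n)}$. They also show that the sum in the statement differs
by at most $e^{-cn}$ from $\EE\,T(\mu)$, where
$$
 T(\mu)=\sum_{x,y}\mu(x)\mu(y)e^{i\omega\operatorname{dist}(x,y)} .
$$

\emph{Comparison with a Gaussian.} Put $N=(q-1)n$. Represent $x$ by the vector
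$X\in\{0,1\}^N$ of the indicators of the events $x_l-z_l=a$, $a\ne0$. Center
and whiten each block of $q-1$ coordinates with respect to $w$, and call the
result $Z$. The entries of $Z$ are bounded, and so are the whitening matrices
and their inverses.

Let $\gamma_\sigma$ denote the centered Gaussian law on $\reals^N$ with
covariance $\sigma I$, and also its density. Define
$$
 J_\sigma(\mu)=\int\frac{\big(\sum_x\mu(x)\gamma_\sigma(t-Z(x))\big)^2}
 {\gamma_{\sigma+1}(t)}\,dt=\sum_{x,y}\mu(x)\mu(y)\Phi_\sigma(Z(x),Z(y)),
$$
where
$$
 \Phi_\sigma(Z,Z')=\Big(1+\frac1{\sigma(\sigma+2)}\Big)^{N/2}
 \exp\frac{2(\sigma+1)\langle Z,Z'\rangle-|Z|^2-|Z'|^2}{2\sigma(\sigma+2)} .
$$
This kernel is invariant and is at most $e^{Cn/\sigma}$. For independent
samples from $w$, each block contributes to its expectation the factor
$$
 1+\frac{q-1}{\sigma^2}\Big(\frac12-1+\frac12\Big)+O(\sigma^{-3})
 =1+O(\sigma^{-3}).
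$$
Apply \eqref{eq:window} to the distances $1\le j\le\theta n$, and use the
exponential bounds above for the other distances. For $\sigma$ at least a
constant $\sigma_0$ we obtain $\EE J_\sigma(\mu)\le e^{Cn/\sigma^3+o(n)}$.

\emph{Choice of $O$.} Let $\ell>q$ be a large prime. The constants $C$ below do
not depend on $\ell$. Choose an integer $a$ not divisible by $\ell$ such that
$2\pi a/\ell$ lies in the given interval. Let $A_0$ be the matrix of order
$q-1$ with $2$ on the diagonal and $1$ elsewhere. Its determinant is $q$. At
$\omega=2\pi a/\ell$, the matrix
\begin{equation}\label{eq:dft}
 \big(e^{-i\omega\langle s,A_0s'\rangle}\big),\qquad
 s,s'\in\{0,\dots,\ell-1\}^{q-1},
\end{equation}
is therefore a Fourier matrix, with norm $\ell^{(q-1)/2}$. Let $O$ be a small
interval around this point on which the norm is at most $2\ell^{(q-1)/2}$. Put
$k=\ell^2$.

Suppose that the lemma fails for $O$. Along a subsequence we then have
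$\EE|T(\mu)|\ge e^{-o(n)}$, with $\xi$ and $\omega$ depending on $n$. So, for
some $w$ with $\mu\ne0$,
$$
 |T(\mu)|\ge e^{-o(n)}\Big(|\mu|^2+\sum_{\sigma}e^{-Cn/\sigma^3}J_\sigma(\mu)\Big),
$$
where $\sigma$ runs over $\sigma_0,\sigma_0+1,\dots,\sigma_0+2k-1$. Fix this
$w$ and normalize $\mu$ to be a probability measure. Then, for these $\sigma$,
\begin{equation}\label{eq:good}
 |T(\mu)|\ge e^{-o(n)},\qquad J_\sigma(\mu)\le e^{Cn/\sigma^3+o(n)} .
\end{equation}

\emph{Sums of codewords are spread out.} Let $S=\sum_{l=1}^{2k}(-1)^lZ_l$,
where the $Z_l$ are independent samples from $\mu$. We claim that for Borel
sets $\mathcal B\subset\reals^N$,
\begin{equation}\label{eq:transfer}
 \Pr(S\in\mathcal B)\ge e^{-o(n)}\ \Longrightarrow\
 \gamma_{\sigma_0+2k}(\mathcal B^\rho)\ge e^{-o(n)},
\end{equation}
where $\mathcal B^\rho$ is the neighborhood of $\mathcal B$ of radius
$\rho=C\sqrt N\log\ell$.

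We use Lindeberg's replacement method. Let $G_\sigma$ denote an independent
vector with law $\gamma_\sigma$. First add $G_{\sigma_0}$ to $S$ and enlarge
$\mathcal B$ by $2\sqrt{\sigma_0N}$. Now suppose that $S_1\pm Z_l+G_\sigma$
lies in a set $\mathcal B_1$ with probability $e^{-o(n)}$, where $S_1$ is the
sum of the other remaining terms. With probability $e^{-o(n)}$ over $S_1$, the
set $\mathcal A=\mathcal B_1-S_1$ contains $\pm Z_l+G_\sigma$ with probability
$e^{-o(n)}$. For such $S_1$, the Cauchy--Schwarz inequality and \eqref{eq:good}
give $\gamma_{\sigma+1}(\mathcal A)\ge e^{-2Cn/\sigma^3}$.

By the Gaussian isoperimetric inequality \cite{bor}, if
$\gamma_\sigma(\mathcal A)\ge e^{-t}$, then the neighborhood of $\mathcal A$ of
radius $\sqrt{2\sigma t}$ has measure at least $1/2$. We may therefore replace
$\pm Z_l+G_\sigma$ by $G_{\sigma+1}$, provided that we enlarge $\mathcal B_1$
by $C\sqrt N/\sigma$. After $2k$ steps we obtain \eqref{eq:transfer}.

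Let $\mathcal B$ consist of the atoms of $S$ of probability greater than
$\ell^{-3N/4}$ and of all points of norm greater than
$3\sqrt{(\sigma_0+2k)N}+\rho$. A ball of radius $\rho$ has
$\gamma_{\sigma_0+2k}$-measure at most $(C\ell^{-1}\log\ell)^N$. Thus, for
large $\ell$, the measure of $\mathcal B^\rho$ is exponentially small. Since
\eqref{eq:transfer} holds along every subsequence,
$\Pr(S\in\mathcal B)\le e^{-cn}$ for some $c>0$.

\emph{The bilinear estimate.} Let $A$ be the direct sum of $n$ copies of $A_0$.
The distance between $x$ and $x'$ equals $-\langle X,AX'\rangle$ plus a
function of $x$ plus a function of $x'$. Let $L=\sum_l(-1)^lX_l\in\integers^N$,
and let $L'$ be an independent copy of $L$. Vinogradov's device of applying
H\"older's inequality in each variable gives
$$
 |T(\mu)|^{2k}\le\EE_L\big|\EE_{X'}e^{-i\omega\langle L,AX'\rangle}\big|,
 \qquad
 |T(\mu)|^{4k^2}\le\EE\,e^{-i\omega\langle L,AL'\rangle}.
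$$

The vector $S$ is the image of $L$ under the whitening matrix. So, after we
discard a mass of at most $e^{-cn}$, the law of $L$ has squared Euclidean norm
at most $\ell^{-3N/4}$ and is supported in a ball of radius $C\ell\sqrt N$.
This ball is covered by $C^N$ disjoint integer cubes of side $\ell$. On a pair
of cubes, the kernel $e^{-i\omega\langle L,AL'\rangle}$ is the $n$th tensor
power of \eqref{eq:dft}, up to unimodular factors in the rows and columns.
Hence
$$
 |T(\mu)|^{4k^2}\le2e^{-cn}+C^N\ell^{N/2}\ell^{-3N/4}.
$$
For large $\ell$ this contradicts \eqref{eq:good}.
\end{proof}

{\em Remark 1.} This is the only step that uses more about $\mathcal C$ than
its distance distribution and the Delsarte inequalities.

\subsubsection*{\bf 3.3. \em Where the oscillation takes place}
Let $\omega_1\le\pi$ be the largest number such that $V(e^{i\omega})=0$ and
$|\iota e^{i\omega}|<1$ for $|\omega|<\omega_1$. For these $\omega$, let
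$\xi_-(\omega)\le\xi_+(\omega)$ be the inner and outer radial derivatives of
$V$ at $e^{i\omega}$. They are analytic, by Lemma \ref{lem:V} and the
reflection principle. Since $\xi_-(0)=\delta<\theta\le\xi_+(0)$, they coincide
only at isolated points.

In Section 3.4 the frequency $\omega$ will be tested at the distance
$\xi_-(\omega)n$. We need some of these distances to be covered by Lemma
\ref{lem:aper}.

\begin{lemma}\label{lem:rich}
The number $\xi_-(\omega)$ is rich for all $\omega$ in some open subinterval of
$(0,\omega_1)$.
\end{lemma}

\begin{proof}
Since $\xi_-$ is continuous and $\xi_-(0)<\theta$, it suffices to show that
$\sup\xi_-$ is at least some rich number.

Let $a$ be a point of the unit disc on the curve $\iota\Gamma$, and put
$y=|a|^2$. By \eqref{eq:left}, the mean of $\log|(z-a)/(1-\bar az)|$ over $a$
and $\bar a$ equals $\frac14\log(P_y(z)/Q_y(z))$, where
$$
 P_y(z)=|z^2+(q-2)yz+y|^2,\qquad Q_y(z)=|1+(q-2)yz+yz^2|^2 .
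$$
In the disc, $P_y\le Q_y$. For $z=re^{it}$ and $x=\cos t$,
\begin{equation}\label{eq:PQ}
\begin{split}
 \partial_xP_y&=8yr^2x+2(q-2)yr(r^2+y),\\
 \partial_xQ_y&=\partial_xP_y+2(q-2)yr(1-y)(1-r^2).
\end{split}
\end{equation}

\emph{Case 1: $V$ is not identically zero on $\Gamma$.} Then $R<\half\log q$,
and $V<0$ at the points of $\Gamma$ with $|v|\ge1$. So $\omega_1<\pi$, and the
closed arc $|\omega|\le\omega_1$ lies in $\{|v|<1\}$. It carries the Riesz
measure $\nu$ of $V$ in this disc.

The density of $\nu$ is $(\xi_+-\xi_-)/2\pi$. By Lemma \ref{lem:V}(c) it is
nonincreasing in $|\omega|$. It tends to $0$ at $\omega_1$, since otherwise the
tangential derivative of $V$ would be unbounded just beyond $\omega_1$. Near
the arc, $V$ is the logarithmic potential of $\nu$ plus a harmonic function.
The mean of the two radial derivatives of this potential is constant on
$\Gamma$. It follows that $\xi_-(\omega_1-0)$ is the limit of
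$\partial_rV(e^{i\omega})$ as $\omega\downarrow\omega_1$. We show that this
limit is at least $\theta$.

Take $\omega$ slightly greater than $\omega_1$ and put $z=\iota e^{i\omega}$.
Then $x=-(q-2)r/2$, and $r^2>y$ throughout the support of $\nu$. By
\eqref{eq:PQ}, $\partial_xP_y\le0$ and $\partial_xQ_y\ge\partial_xP_y$. Hence
$\partial_x\log(P_y/Q_y)\le0$. Since $V^\perp$ vanishes on $\Gamma$, this means
that $V^\perp$ has a nonnegative derivative as $v$ turns from $z$ towards the
negative axis with $|v|$ fixed.

By \eqref{eq:f}, the function $V(u)-f(u)$ has the same derivative. By
\eqref{eq:left}, this motion takes $u$ out of the unit disc. In the polar
coordinates $(r,\omega)$ of $u$ we have $\partial_\omega|v|>0$,
$\partial_r|v|\le0$ and $\partial_rf=\theta$ at $e^{i\omega}$. The motion has
direction $(\partial_\omega|v|,-\partial_r|v|)$. Therefore
$$
 (\partial_rV-\theta)\,\partial_\omega|v|\ge
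 \partial_\omega V\cdot\partial_r|v|\ge0 ,
$$
and so $\sup\xi_-\ge\theta$.

\emph{Case 2: $V\equiv0$ on $\Gamma$.} If $R<\half\log q$, this is possible
only for $q>4$, when $\{|v|\ge1\}$ is a disc inside $\{|u|<1\}$. In that event
replace $V$ on this disc by its Poisson modification, which does not affect
$\xi_-$. Now, in all cases,
$$
 V(u)=\frac14\int\log\frac{P_y(u)}{Q_y(u)}\,d\nu(y)\qquad(|u|<1)
$$
for a finite measure $\nu$ on $[0,1)$. Let $m$ be its mass.

For $|\omega|<\omega_1$, the number $\xi_-(\omega)$ is the integral against
$\nu$ of the symmetrized Poisson kernel
$$
 (1-y)(1+y+(q-2)yx)/P_y(e^{i\omega}),\qquad x=\cos\omega .
$$
The mean of this integral over $\Gamma$ is $m$. The remaining part of $\Gamma$
has positive length only for $q\le3$, and it is then given by $x\le-(q-2)/2$.
By \eqref{eq:PQ}, the kernel is nondecreasing in $x$ there. By Fatou's lemma
the integral on this part is at most $\sup\xi_-$. Hence $\sup\xi_-\ge m$. It
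remains to show that $m$ is rich if $m<\theta$.

Let $u\in\iota\Gamma$, so that $s=|u|^2$ may be any number with $0\le s\le1$
and $(q-2)^2s\le4$. Direct computation gives
$$
 P_y(u)=(s-y)^2,\qquad Q_y(u)=(1-sy)^2-(q-2)^2sy(1-s)(1-y)\le1 .
$$
Since $V^\perp\le0$ on $\Gamma$, we obtain
$$
 \half\int\log|s-y|\,d\nu(y)\le V(u)\le\half\log(1+(q-1)s)-R^\perp .
$$
Put $p_1=1/q$ for $q\ge4$, and $p_1=1/6$ for $q=2,3$. For $0<p\le p_1$ let
$s_0=p/((q-1)(1-p)^2)$. All $s\in[0,4s_0]$ are allowed. Average over the
arcsine law on this interval. The average of $\log|s-y|$ is at least
$\log s_0$, and that of $\half\log(1+(q-1)s)$ equals $-\log(1-p)$. Thus
\begin{equation}\label{eq:m}
 R^\perp\le\frac m2\log\frac{(q-1)(1-p)^2}p-\log(1-p).
\end{equation}
On the other hand,
$$
 H(p)=p\log\frac{(q-1)(1-p)}p-\log(1-p).
$$
Since $d(p)<2p$, the right side of \eqref{eq:m} is less than $H(p)$ when
$m=d(p)$. So $m$ is rich if $m\le d(p_1)$.

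Let $m>d(p_1)$ and take $p=p_1$. For $q\ge4$, the right side of \eqref{eq:m}
grows in $m$ with slope $\half\log((q-1)^3/q)<\log(q-1)$. The entropy in
\eqref{eq:rich} grows in $\xi$ with the greater slope
$\frac{q-1}{q-2}\log(q-1)$. For $q=2,3$ we have
$H(1/6)>\half\log q\ge R^\perp$. In both cases $m$ is rich.
\end{proof}

\subsubsection*{\bf 3.4. \em The test polynomial}
We complete the proof of Theorem \ref{thm:strict} by constructing a polynomial
for which the two sides of \eqref{eq:id} differ. It is allowed to be too large
on $\Gamma$ near one pair of frequencies, where Lemma \ref{lem:aper} supplies
cancellation.

\emph{The domain.} By Lemmas \ref{lem:rich} and \ref{lem:aper}, we can choose
$\omega_*\in(0,\omega_1)$ and $\tau>0$ with the following properties, where
$\xi=\xi_-(\omega_*)$. The interval $I=[\xi-4\tau,\xi+4\tau]$ consists of rich
numbers, $\xi+4\tau<\xi_+(\omega_*)$, and the estimate of Lemma \ref{lem:aper}
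holds on an interval $O\subset(0,\omega_1)$ around $\omega_*$.

Continue $V|_\Omega$ harmonically across the arcs $\arg u\in\pm O$, and call
the result $\tilde V$. Shrink $O$ and choose $\rho_0>0$ so that the two boxes
$|\log|u||\le\rho_0$, $\arg u\in\pm O$ lie in $\{|v|<1\}$, and so that in these
boxes
$$
 \big|\tilde V-\xi\log|u|\big|\le\tau\big|\log|u|\big|,\qquad
 V\ge(\xi+3\tau)\log|u|\ \text{ for }|u|\ge1 .
$$
Take a smooth even function $\rho(\omega)\in[0,\rho_0]$ that is positive
exactly in the interior of $\pm O$. Put
$$
 \Omega^+=\Omega\cup\{0\le\log|u|<\rho(\arg u)\}.
$$
Call the part of $\partial\Omega^+$ with $|u|>1$ the \emph{rim}.

\emph{The potentials.} Take a small disc about $1$. Let $\beta$ be a smooth
even function on $\Gamma$ that is supported in this disc, has values in
$[0,1]$, and equals $1$ near $1$. Let $\varphi_0$ be the continuous function
that is harmonic in $\Omega^+$ and in the part of the disc outside $\Gamma$,
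equals $\beta$ on the arc between these two domains, and vanishes elsewhere. Let
$\varphi_1$ be harmonic in $\Omega^+$ with boundary values $\log^+|u|$.

Then $\varphi_1>0$ in $\Omega^+$, and $\varphi_1'(1)<0$ by Hopf's lemma. Fix
$a>0$ so large that $\varphi=\varphi_0+a\varphi_1$ has a negative left
derivative at $1$. For a small $b>0$ put
$$
 E=V+b\varphi_0\ \text{ in }\complexes,\qquad
 G=\tilde V+b\varphi\ \text{ in }\Omega^+,\qquad \lambda=e^{-b}.
$$

Outside the support of $\beta$, the function $\varphi_0$ is subharmonic. On
this support its normal derivatives are bounded, while $\xi_+-\xi_-$ is bounded
away from zero. So $E$ is subharmonic for small $b$. Since
$V(\lambda)\ge-\delta b$ and $\varphi(\lambda)>1$,
\begin{equation}\label{eq:gain}
 G(\lambda)>(1-\delta)b .
\end{equation}

Consider the halves of the two boxes that lie in the closed unit disc, and let
$\Sigma$ be the union of their sides not on $\Gamma$. Near the boxes
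$\varphi_1$ is smooth up to $\partial\Omega^+$, and it vanishes at the ends of
$\Sigma$. So $\varphi_1\le C|\log|u||$ on $\Sigma$. For small $b$, therefore,
\begin{equation}\label{eq:sides}
 G\le(\xi+2\tau)\log|u|\ \text{ on the rim},\qquad
 G\le b+(\xi-2\tau)\log|u|\ \text{ on }\Sigma .
\end{equation}
In particular $G<E$ on the rim. On the rest of $\partial\Omega^+$ we have
$G=E$.

Let $W=\max(E,G)$ in $\Omega^+$ and $W=E$ elsewhere. This function is
subharmonic. It equals $G>E$ in $\Omega$, and it equals $V$ for $|v|\ge1$. Its
Riesz measure charges the rim, where $\re v<0$, because $W=E$ near the rim and
$\varphi_0$ is not harmonic there. By Lemma \ref{lem:left},
\begin{equation}\label{eq:Wmax}
 W^\perp(re^{it})\le G^\perp(r)-ct^2\qquad(|t|\le\pi),
\end{equation}
locally uniformly for $0<r<1$.

\emph{The polynomial.} Let $F$ be holomorphic in $\Omega^+$, positive on
$(0,1)$, and such that $|F|=e^{nG}|u|^{a_n}$. Here $a_n\in[0,1)$ is chosen to
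make $F$ single valued. Let $\varepsilon>0$; it will be chosen last. Take a
smooth function $\chi:\Omega^+\to[0,1]$ with compact support that equals $1$
outside a thin neighborhood of $\partial\Omega^+$. If this neighborhood is thin
enough, the following holds on the support of $\bar\partial\chi$. First,
$G\le E+\varepsilon/2$. Second, the two inequalities \eqref{eq:sides} hold up
to $\varepsilon$, for $|u|\ge1$ and in the inner half-boxes respectively.

H\"ormander's theorem \cite[Theorem 4.4.2]{hor} states that, for a subharmonic
function $\psi$ on $\complexes$, the equation $\bar\partial\zeta=\phi$ has a
solution with
$$
 \int|\zeta|^2e^{-\psi}(1+|u|^2)^{-2}\le\int|\phi|^2e^{-\psi},
$$
provided that the right side is finite. Apply it with $\psi=2nE$ and
$\phi=F\bar\partial\chi$. Then $h=\chi F-\zeta$ is entire, and the integral
bound makes it a polynomial of degree at most $n$. Use the Cauchy--Pompeiu
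formula on small discs, the continuity of $E$, and the maximum principle for
$h/u^n$ near infinity. For large $n$ they give
\begin{equation}\label{eq:h}
 |h-\chi F|\le e^{n(E+\varepsilon)}\quad\text{in }\complexes .
\end{equation}
In particular, $|h^\perp|\le e^{n(W^\perp+2\varepsilon)}$.

\emph{The left side of \eqref{eq:id}.} Since $E(0)=-R^\perp$, the term $j=0$ is
at most $e^{2\varepsilon n}$ in modulus. For $r\ge1$ put
$$
 \pi_j(r)=\frac1{2\pi i}\oint_{|u|=r}\chi Fu^{-j-1}\,du .
$$
By \eqref{eq:h},
$$
 |h_j-\pi_j(r)|\le e^{n(V(r)+b+\varepsilon)}r^{-j}.
$$
Apply Stokes' formula to the exterior of the circle, and then to the inner
half-boxes. With \eqref{eq:sides} this gives
\begin{align*}
 |\pi_j(r)|&\le Ce^{\varepsilon n}r^{(\xi+2\tau)n-j}
   &&\text{for }j\ge(\xi+2\tau)n,\\
 |\pi_j(1)|&\le Ce^{(b+\varepsilon)n}
   &&\text{for }j\le(\xi-2\tau)n .
\end{align*}

For $j>\theta n$, the infimum that defines $e_j$ may be taken over $r\ge1$.
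Since $V(r)\ge\theta\log r$ there, we get
$|h_j|\le Ce^{(b+\varepsilon)n}e_j$.

For $\delta n\le j\le\theta n$ we use the weights
$$
 c_j=(n+1)\int_{\xi-3\tau}^{\xi+3\tau}B_j(x)\,dx\in[0,1].
$$
They satisfy $1-c_j\le e^{-cn}$ for $|j/n-\xi|\le2\tau$. On $\Gamma$ we have
$|\chi F|\le e^{Cbn}$ for large $n$. Here $c$ and $C$ do not depend on $b$. So,
for small $b$ and all $j$ in this range,
$$
 h_j=c_j\pi_j(1)+O(e^{(b+\varepsilon)n}).
$$
Next, $\lambda^jB_j(x)=(1-x+\lambda x)^nB_j(x')$, where
$x'=\lambda x/(1-x+\lambda x)$ lies in $I$ for small $b$. The function $\chi$
vanishes on $\Gamma$ outside the arcs $\pm O$. Lemma \ref{lem:aper} therefore
gives
$$
 \Big|\sum_{1\le j\le\theta n}g_j\lambda^jc_j\pi_j(1)\Big|
 \le(n+1)e^{(Cb-c)n}\le1
$$
for small $b$. In all the other terms we use Lemma \ref{lem:apriori} and
$\lambda^j\le e^{-\delta bn}$. The result is
\begin{equation}\label{eq:primal}
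 \Big|\sum_jg_j\lambda^jh_j\Big|\le e^{n((1-\delta)b+3\varepsilon)} .
\end{equation}

\emph{The right side of \eqref{eq:id}.} Since $\varphi(0)=0$, there are
$0<r_1<r_2<1$, independent of $b$, such that $\varphi(\iota r)\le1-\delta$ on
$[r_1,1]$. Put $\sigma(r)=r\,dG^\perp(r)/dr$, an increasing function. For small
$b$ we have $\sigma(r_2)>r_1(V^\perp)'(r_1)$, by the strict convexity in Lemma
\ref{lem:V}(b). We also have $\iota\lambda<r_2$ and $\delta b<R$. Now fix $b$,
and take a small $\eta\in(0,\iota\lambda)$. There are three ranges of $k$.

Let $k>n\sigma(r_2)$. The infimum that defines $e_k^\perp$ may be taken over
$r\ge r_1$. On these circles $W^\perp\le V^\perp(r)+(1-\delta)b$. By Cauchy's
inequality and Lemma \ref{lem:apriori}, these terms total at most
$e^{n((1-\delta)b+3\varepsilon)}$ in modulus.

Let $k<n\sigma(\eta)$. We have $\sigma(\eta)=O(\eta)$ and
$G^\perp(\eta)=b-R+O(\eta)$. Use Cauchy's inequality on $|v|=\eta$ and the
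upper bound in \eqref{eq:s}. These terms total at most
$e^{n((1-\delta)b+3\varepsilon+C\eta\log(1/\eta))}$ in modulus.

Let $k=n\sigma(r)$ with $\eta\le r\le r_2$, and compute $h_k^\perp$ on the
circle $v=re^{it}$. The sector $\eta\le r\le r_2$, $|t|\le\pi/4$ is a compact
subset of $\Omega$. On it $G-E$ is bounded away from zero, and we may assume
that $\chi=1$. Let $\varepsilon$ be small. By \eqref{eq:h} and \eqref{eq:Wmax},
we may replace $h$ by $F$ in the sector and discard the rest of the circle. The
error is exponentially smaller than $e^{nG^\perp(r)}r^{-k}$. Lemma
\ref{lem:laplace} now gives
$$
 \re h_k^\perp\ge e^{nG^\perp(r)-o(n)}r^{-k}.
$$
So all these terms have nonnegative real parts. For the integer $k$ nearest to
$n\sigma(\iota\lambda)$, the lower bound in \eqref{eq:s} gives
$$
 s_k(\lambda)\re h_k^\perp\ge e^{nG(\lambda)-o(n)} .
$$

Choose $\eta$, and then $\varepsilon$, small enough. By \eqref{eq:gain}, the
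right side of \eqref{eq:id} has real part at least $e^{nG(\lambda)-o(n)}$, and
this exceeds the bound \eqref{eq:primal}. The contradiction proves Theorem
\ref{thm:strict}.\qed

\medskip
{\em Remark 2.} The gap in Theorem \ref{thm:main} depends on the constant in
Lemma \ref{lem:aper}. That constant is obtained from sums of $2\ell^2$
codewords for a large prime $\ell$, so we expect the gap given by this argument
to be very small. We make no claim about its size, or about its behavior as
$q\to\infty$ or as $\delta$ approaches $0$ or $\theta$.

\end{document}
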